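\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Th}{\mathrm{Th}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\Exc}{\mathrm{Exc}}
\newcommand{\new}{\mathsf{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\Ax}{\mathit{Ax}}

\begin{document}

\title{First-Order Theories of Initial Algebras with Free Constructors:
A Dichotomy and a Combination Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{First-Order Theories of Initial Algebras with Free Constructors}
\institute{}
\maketitle

\begin{abstract}
Variant-based decision procedures for initial algebras handle
quantifier-free formulas, and need help from the user to negate a
predicate. We characterize when the \emph{whole} first-order theory is
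decidable in the presence of free constructors. Let $E$ be a one-sorted
equational theory over a finite signature, with some operation that is
neither a projection nor constant. Let $T(E)$ be the initial algebra of
$E$ extended by finitely many free constructors, among them a constant and
a non-constant symbol. If $E$ satisfies a combinatorial condition, called
\emph{tameness}, the theory of $T(E)$ is Turing equivalent to that of the
free $E$-algebra on countably many generators, with a predicate for the
generators. Otherwise $T(E)$ interprets arithmetic. We also prove that
decidability is \emph{modular}: if such theories $E_1,\ldots,E_n$ have
disjoint signatures and each $T(E_i)$ has a decidable first-order theory,
so does $T(E_1\cup\cdots\cup E_n)$. In particular, disjoint combinations
of exclusive or, Abelian groups and free constructors are decidable. They
remain so after adding user-defined predicates and sufficiently complete
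finite variant definitions that protect the constructors.
\end{abstract}

\section{Introduction}

Someone who declares a new data type in a theorem prover would like to know
which questions about it can be answered automatically. Variant-based
satisfiability \cite{varsat} gives a generic answer for quantifier-free
formulas. If the equations have the finite variant property (FVP)
\cite{fvp}, the defined functions can be eliminated, and what remains is a
question about the algebra of constructors. Guti\'errez and Meseguer
\cite{gm} extend the method to user-defined predicates, provided that the
complement of each predicate is described by finitely many constrained
patterns.

Predicates are difficult because they hide a quantifier. A predicate
defined by $p(u)=\mathit{tt}$ holds of $x$ when $\exists\bar y\;x=u$, so
its negation is a universal formula. This leads to a more basic question:
\emph{for which constructor theories can all quantifiers be handled?} The
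known answers concern particular classes of axioms. The first-order theory
of ground terms is decidable for free constructors \cite{malcev} and modulo
shallow axioms \cite{chj}. It is undecidable for an
associative-commutative symbol together with free constructors
\cite{treinen,marcinkowski}. Yet multisets over a countable set of
unstructured elements have a decidable theory, which is that of
$(\mathbb{N}_{>0},\cdot)$. So adding free constructors sometimes destroys
decidability and sometimes does not.

We identify the property responsible for this difference. It is defined in
Section~\ref{sec:tame}, and the intuition is as follows. Call the
generators of a free algebra \emph{atoms}. For multisets, the single
formula $\exists y\;x=z+y$ extracts from $x=a_1+\cdots+a_m$ all of its
atoms $z$. For exclusive or, the same formula holds of every $z$ and
extracts nothing. One can still extract an atom with a \emph{hint} $y$,
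using the formula $z=y\oplus x$. But once a hint and its atom are known,
$x$ is known, and a second hint cannot reveal an atom that has not been
mentioned yet. A theory is \emph{tame} if every formula, given successive
hints, extracts only boundedly many new atoms from a fixed tuple.
Otherwise it is \emph{wild}.

All our theories are one-sorted, have finite signatures, and are
\emph{proper}: some operation is neither a projection nor constant. Write
$F_E$ for the free $E$-algebra on countably many atoms, with a predicate
for the atoms. Write $T(E)$ for the initial algebra of $E$ extended by
finitely many free constructors, including a constant and a non-constant
symbol. We prove the following.
\begin{enumerate}
\item \emph{Dichotomy} (Theorem~\ref{thm:dich}). If $E$ is tame, the
first-order theories of $T(E)$ and $F_E$ are Turing equivalent. If $E$ is
wild, $T(E)$ interprets $(\mathbb{N},+,\cdot)$.
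\item \emph{Modularity} (Theorem~\ref{thm:mod}). If $E_1,\ldots,E_n$ have
disjoint signatures and each $T(E_i)$ has a decidable first-order theory,
then so does $T(E_1\cup\cdots\cup E_n)$. A countable built-in data type
with a decidable theory can be added as a parameter.
\item \emph{Monoidal theories} (Theorem~\ref{thm:monoidal}). A monoidal
theory is tame exactly when its semiring is a ring. Decidability then
comes down to linear algebra over that ring, which covers exclusive or and
Abelian groups.
\end{enumerate}
Over the decidable constructor algebras so obtained, FVP definitions and
user-defined predicates can be used under arbitrary quantifiers, without
negative patterns (Corollary~\ref{cor:fvp}). The modularity theorem is a
counterpart, for full first-order logic, of the Baader--Schulz combination
theorem for unification and positive theories \cite{bs96,bs98}.

The proof rests on two ideas. First, all interaction between the component
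theories is carried by certain finite configurations, called \emph{knots},
and tameness bounds the number of knots of each shape over a tuple.
Second, a witness for an existential quantifier that reveals as many new
atoms as possible can be chosen to create no accidental knots.

Section~\ref{sec:prelim} contains preliminaries. Section~\ref{sec:tame}
defines tameness and treats wild theories. The decision procedure and the
main theorems are in Section~\ref{sec:main}, and applications in
Section~\ref{sec:appl}. Section~\ref{sec:related} discusses related work
and the limits of the results.

\section{Free Algebras, Supports, and Disjoint Unions}\label{sec:prelim}

We use standard model theory \cite{hodges}: types, $\aleph_1$-saturated
models, partial elementary maps and back-and-forth systems. $\Th(M)$ is the
first-order theory of $M$. A tuple is often read as the set of its entries.
An equational theory $(\Sigma,E)$, or just $E$, has a finite one-sorted
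signature. It is \emph{proper} if some operation of $\Sigma$ is, modulo
$E$, neither a projection nor constant. In particular $E\not\vdash x=y$.

A \emph{structure with atoms} is a countable structure $M$ with an infinite
unary predicate $X$ of \emph{atoms}, on which the permutations of $X$ act
by automorphisms that extend them. We require each element $t$ to have a
finite \emph{support}: a set $S\subseteq X$ such that every permutation
fixing $S$ pointwise fixes $t$. We recall some facts from \cite{gp}. There
is a least finite support $\supp(t)$. For a permutation $\sigma$, the
element $\sigma t$ depends only on $\sigma|_{\supp(t)}$, and
$\supp(\sigma t)=\sigma\,\supp(t)$. An atom $a$ has support $\{a\}$. An
atom outside the supports of the entries of $\bar u$ is \emph{fresh} for
$\bar u$. A formula $\theta(a,\bar u)$ has the same truth value at all
fresh atoms $a$, and $\new z\,\theta(z,\bar u)$ denotes that value.

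The main example is $F_E=(T_{\Sigma/E}(X),X)$, the free $E$-algebra on $X$
with a predicate for $X$. Here $\supp(t)$ is contained in the set of atoms
of any term representing $t$. If $\supp(t)\neq\emptyset$, some
representative contains no other atoms. Indeed, renaming the other atoms to
new ones gives an identity of $E$, in which the new atoms can then be
replaced by an element of $\supp(t)$. Thus an element outside $X$ with
support of size $r\geq1$ yields a term $q(x_1,\ldots,x_r)$ such that
\begin{equation}\label{eq:q}
q(\bar a)\notin X\quad\text{and}\quad\supp(q(\bar a))=\bar a
\qquad\text{for all tuples $\bar a$ of distinct atoms.}
\end{equation}
Every proper theory has such a term.

Fix a finite signature $\Omega$ of \emph{free constructors} containing a
constant $c$ and a non-constant symbol. Let $h(x)$ be the latter symbol
applied to $x,\ldots,x$. Put $E_0=(\Omega,\emptyset)$, and let
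$E_1,\ldots,E_n$, $n\geq1$, be proper theories. The signatures
$\Sigma_0=\Omega,\Sigma_1,\ldots,\Sigma_n$ are assumed pairwise disjoint.
Let the \emph{parameter} $\DD$ be a countable, possibly empty, structure in
a finite relational language, with carrier $D$. We write
\[T=T(E_1,\ldots,E_n;\DD)\]
for the free algebra of $E_0\cup\cdots\cup E_n$ on the set $D$, expanded
with a predicate for $D$ and the relations of $\DD$. If $D$ is empty we
omit it, and $T$ is the initial algebra. Put $q_0=h$, and fix a term $q_1$
satisfying \eqref{eq:q} for $E_1$.

The following description of $T$ is essentially the amalgamation
construction of \cite{bs98}.

\begin{lemma}\label{lem:layers}
There is a partition $T=P_0\uplus\cdots\uplus P_{n+1}$ with $P_{n+1}=D$
such that all the sets $X_i=T\setminus P_i$ are infinite and:
\begin{enumerate}
\item for $i\leq n$, the structure $M_i=(T|_{\Sigma_i},X_i)$ is isomorphic
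to $F_{E_i}$;
\item if $M_{n+1}$ is the set $T$ with atoms $X_{n+1}$ and the relations of
$\DD$, and $\supp_i$ is the support in $M_i$, there is a function
$\rk:T\to\mathbb{N}$ with
\[\rk(t)=\max\{1+\rk(a)\mid a\in\supp_i(t)\}\qquad
(t\in P_i,\ \max\emptyset=0);\]
\item there are infinite sets $V_k\subseteq P_{k\bmod 2}$ of elements of
rank $k$ such that, for $k\geq 1$, each element of $V_k$ is
$q_{k\bmod2}(\bar a)$ for distinct elements $\bar a$ of $V_{k-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_i(Y)$ be the free $E_i$-algebra on $Y$. For $Y\subseteq Y'$ we have
$F_i(Y)\subseteq F_i(Y')$ and $F_i(Y)\cap Y'=Y$. For $i\leq n$ define
increasing sequences by
\[P_i^0=\emptyset,\qquad
X_i^k=D\cup\bigcup_{j\leq n,\,j\neq i}P_j^k,\qquad
P_i^{k+1}=F_i(X_i^k)\setminus X_i^k,\]
using disjoint sets of new elements for different $i$. Put
$P_i=\bigcup_kP_i^k$. The union of $D$ and all the $P_i$ equals $F_i(X_i)$
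for each $i$, so it is a model of every $E_i$. It is generated by $D$. A
map from $D$ to a model of all the $E_i$ extends to a homomorphism by
recursion on $k$, using freeness of $F_i(X_i^k)$. So this algebra is $T$.

The set $V_0=\{h^m(c)\mid m\geq0\}\subseteq P_0$ is infinite. By
\eqref{eq:q} so is $P_1$, and hence so is every $X_i$. This gives (1). The
rank is well defined because elements of $D$ have empty support in
$M_{n+1}$, and $\supp_i(t)\subseteq X_i^k$ for $t\in P_i^{k+1}$. Finally,
obtain $V_k$ by applying $q_{k\bmod 2}$ to infinitely many disjoint tuples
of distinct elements of $V_{k-1}$. \qed
\end{proof}

In particular, for any $i$ and $t$, an element of $\supp_i(t)$ is either
$t$ itself or has smaller rank than $t$.

\section{Ladders and Tame Theories}\label{sec:tame}

In a structure with atoms, call an atom $a$ \emph{exceptional} for
$\theta(z,\bar y)$ at $\bar v$ if $\theta(a,\bar v)$ and
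$\new z\,\theta(z,\bar v)$ have different truth values. The set
$\Exc_\theta(\bar v)$ of these atoms is contained in $\supp(\bar v)$.

\begin{definition}
A \emph{ladder} of length $m$ for a formula $\theta(z,\bar y,\bar x)$ is a
sequence $\bar v_1,a_1,\ldots,\bar v_m,a_m,\bar b$ such that, for
$1\leq l\leq m$,
\[a_l\text{ is fresh for }(\bar v_1,a_1,\ldots,a_{l-1},\bar v_l)
\qquad\text{and}\qquad a_l\in\Exc_\theta(\bar v_l,\bar b).\]
The $a_l$ are its \emph{rungs}, and it \emph{ends} in $\bar b$. The tuple
$\bar y$ may be empty. A structure with atoms is \emph{tame} if each
formula has a finite bound on the length of its ladders, and \emph{wild}
otherwise. A proper theory $E$ is tame or wild according as $F_E$ is.
\end{definition}

The rungs are distinct elements of $\supp(\bar b)$. So a structure whose
supports have bounded size, such as $M_{n+1}$, is tame.

\begin{example}
The theory of multisets is wild, since $a_1,\ldots,a_m$ are all
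exceptional for $\exists y\;x=z+y$ at $a_1+\cdots+a_m$. The same holds for
finite sets. For an associative symbol, use
$\exists y\,y'\;x=y\cdot z\cdot y'$. Exclusive or is tame, as we show in
Section~\ref{sec:appl}.
\end{example}

\begin{proposition}\label{prop:wild}
For every proper $E$, a copy of $F_E$ is definable in $T(E)$. If $E$ is
wild, then $T(E)$ interprets $(\mathbb{N},+,\cdot)$.
\end{proposition}

\begin{proof}
Here $M_1\cong F_E$. Its set of atoms $X=P_0$ is the set of values of the
operations in $\Omega$, so it is definable. Assume now that $E$ is wild.
Supports below refer to $M_1$.

\emph{Pairing.} Supports have unbounded size, so some term $q$ satisfies
\eqref{eq:q} with $r\geq2$. Choose distinct $c_2,\ldots,c_r\in h(P_1)$.
These are named by ground terms. Put
\begin{gather*}
e(x)=h(h(x)),\qquad e'(y)=h(q(e(y),c_2,\ldots,c_r)),\\
\langle x,y\rangle=q(e(x),e'(y),c_3,\ldots,c_r).
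\end{gather*}
The sets of atoms $e(T)$ and $h(P_1)$ are disjoint, and $e'(y)\in h(P_1)$
has larger rank than every $c_l$. So $q$ is always applied to distinct
atoms. By \eqref{eq:q}, $e'$ is injective, and the support of
$\langle x,y\rangle$ determines $e(x)$ and $e'(y)$. Thus
$\langle\cdot,\cdot\rangle$ is an injection into $P_1$. For $k\geq2$ let
$g(x_1,\ldots,x_k)=h(\langle x_1,\langle x_2,\ldots\rangle\rangle)$. This
is an injection into $X\setminus e(T)$, and its value has larger rank than
each argument.

\emph{Freshness.} For a formula $\theta$ of $M_1$, the statement
$\new z\,\theta(z,\bar u)$ is equivalent to
$\exists y\forall x\,\theta(g(x,y),\bar u)$. Indeed, $g(T,y)$ is always
infinite, and consists of fresh atoms when $y$ has large rank. So
$\Exc_\theta$ is definable in $T(E)$.

\emph{Finite sets.} Let $\theta(z,\bar y,\bar x)$ have ladders of every
length. Adding a dummy variable, we can assume $\bar y$ nonempty. Put
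\[\mu(t,\bar x)\;\equiv\;
\exists\bar y\;\;g(\bar y,t)\in\Exc_\theta(\bar y,\bar x).\]
If $\bar v$ witnesses $\mu(t,\bar b)$, then $g(\bar v,t)$ is fresh for
$\bar v$ by rank, and hence lies in $\supp(\bar b)$. So
$\mu(\cdot,\bar b)$ always defines a finite set.

Conversely, let $t_1,\ldots,t_m$ be distinct. Take a ladder
$\bar v_1,a_1,\ldots,\bar v_m,a_m,\bar b$, and let $S$ be its support.
Define $\sigma:S\to X$ by first mapping $S\setminus\{a_1,\ldots,a_m\}$
injectively into $e(T)$, and then putting
$\sigma a_l=g(\sigma\bar v_l,t_l)$ for $l=1,\ldots,m$. This makes sense
because $a_l,\ldots,a_m$ are fresh for $\bar v_l$. The map is injective, so
it extends to a permutation of $X$. Then $\mu(t_l,\sigma\bar b)$ holds for
each $l$. There are no other solutions, because the $\sigma a_l$ are the
only values of $g$ in $\sigma S\supseteq\supp(\sigma\bar b)$.

We can therefore quantify over the finite subsets of $T(E)$ and, by
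pairing, over finite binary relations. Interpret the natural numbers as
finite sets up to bijection, with disjoint union as sum and Cartesian
product as product. \qed
\end{proof}

\begin{corollary}\label{cor:free}
$E_0=(\Omega,\emptyset)$ is tame, and $\Th(F_{E_0})$ is decidable.
\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:wild} to $E_0$, with a new signature of free
constructors. The resulting algebra is a ground term algebra over a finite
signature, and these have decidable theories \cite{malcev}. \qed
\end{proof}

\begin{lemma}\label{lem:new}
If $M$ is tame, each $\new z\,\theta(z,\bar x)$ is equivalent in $M$ to a
first-order formula, which can be computed from $\theta$ with an oracle for
$\Th(M)$.
\end{lemma}

\begin{proof}
Any enumeration of $\Exc_\theta(\bar b)$ gives a ladder with $\bar y$
empty. So there is a $k$ such that, for all $\bar b$, one of
$\theta(z,\bar b)$ and $\neg\theta(z,\bar b)$ holds of at most $k$ atoms.
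Such a $k$ can be found with the oracle. Then $\new z\,\theta$ says that
more than $k$ atoms satisfy $\theta$. \qed
\end{proof}

\section{First-Order Validity in Initial Algebras}\label{sec:main}

Assume that $E_1,\ldots,E_n$ are tame. Then all of $M_0,\ldots,M_{n+1}$ are
tame. Let $\LL_i$ be the language of $M_i$, write $P_i(x)$ for
$\neg X_i(x)$, and view $T$ as a structure for $\LL=\bigcup_i\LL_i$. In
this section ``computable'' means computable with oracles for all the
$\Th(M_i)$. In $\LL_i$-formulas, $\new$ abbreviates the formula given by
Lemma~\ref{lem:new}.

We give a computably enumerable set $\Ax$ of axioms (A0)--(A3), and prove
that it holds in $T$ and is complete. The first group is:
\begin{description}
\item[(A0)] The sentences of every $\Th(M_i)$, and the statement that the
$P_i$ partition the universe.
\end{description}

\noindent{\bf Binders and Knots}. Supports and ranks need not be definable,
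so we work with definable approximations. An \emph{$i$-binder} is an
$\LL_i$-formula $\beta(z,\bar y)$ such that, in $M_i$, each
$\beta(\cdot,\bar v)$ defines a finite set of atoms. That set is then
$\Exc_\beta(\bar v)\subseteq\supp_i(\bar v)$. Its size is bounded
independently of $\bar v$, so it is finite in every model of (A0). By
Lemma~\ref{lem:new}, the set of binders is computable.

Let $K$ be a subset of a model of (A0). An $i$-binder $\beta$ \emph{binds
$a$ over $K$} if $\beta(a,\bar v)$ holds for some tuple $\bar v$ from
$K\cap P_i$. We write $\bd_\Phi(K)$, $\bd_i(K)$ and $\bd(K)$ for the sets
of elements bound over $K$ by a member of $\Phi$, by some $i$-binder, and
by any binder. The letter $\Phi$ always denotes a finite set of binders.

A \emph{node} is an element $q_j(\bar a)$, where $j\in\{0,1\}$ and $\bar a$
consists of distinct elements of $X_j$. These are its \emph{children}. By
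\eqref{eq:q} and (A0), the node lies in $P_j$ and determines its set of
children, and ``$z$ is a child of $y\in P_j$'' is a $j$-binder. For a set
$G$ of nodes, $\ch(G)$ is the set of all their children.

\begin{lemma}\label{lem:erase}
From $\Phi$ one can compute a finite set of binders $\Phi'\supseteq\Phi$
with the following property in all models of \textup{(A0)}. Let
$\beta\in\Phi$ be an $i$-binder and $G$ a set of nodes. If
$\beta(a,\bar v)$ holds and $a\notin\bar v\cup\ch(G)$, then an $i$-binder
in $\Phi'$ binds $a$ over $\bar v\setminus G$. In particular,
\begin{equation}\label{eq:erase}
\bd_\Phi(K\cup G)\subseteq\bd_{\Phi'}(K)\cup\ch(G),\qquad
\bd_i(K\cup G)\subseteq\bd_i(K)\cup\ch(G).
\end{equation}
\end{lemma}

\begin{proof}
Treat each parameter $y$ of $\beta$ in one of three ways: keep it, replace
it by a new variable, or, if $i\in\{0,1\}$, replace it by $q_i$ applied to
new variables. Quantify all new variables existentially over
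$X_i\setminus\{z\}$. In $M_i$, a solution of the resulting formula lies in
the support of the kept parameters, so the formula is a binder. Let $\Phi'$
consist of all these formulas. Given $\bar v$, use the second option for
entries in $X_i$, the third for entries in $P_i\cap G$, and keep the rest.
\qed
\end{proof}

\begin{lemma}\label{lem:atom}
Let $f$ be a partial $\LL_i$-elementary map between models of
\textup{(A0)}, with domain $K$ and range $K'$. If
$a\in X_i\setminus(K\cup\bd_i(K))$ and
$a'\in X_i\setminus(K'\cup\bd_i(K'))$, then $f\cup\{a\mapsto a'\}$ is
$\LL_i$-elementary.
\end{lemma}

\begin{proof}
For each $\theta$, the formula ``$z\in\Exc_\theta(\bar y)$'' is a binder.
By Lemma~\ref{lem:erase} with $G=\emptyset$, it fails at $(a,\bar v)$ for
all $\bar v$ from $K$. So $\theta(a,\bar v)$ is equivalent to
$\new z\,\theta(z,\bar v)$. The same holds for $a'$ and $f(\bar v)$, and
$f$ preserves the formula $\new z\,\theta$. \qed
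\end{proof}

\begin{definition}
A \emph{$(\Phi,s)$-knot over $K$} is a nonempty set $C$ of at most $s$
elements, disjoint from $K$, such that $C\subseteq\bd_\Phi(K\cup C)$. Let
$\cl_{\Phi,s}(K)$ be the union of $K$ and all these knots, and let $\cl(K)$
be the union of all the sets $\cl_{\Phi,s}(K)$. A set is \emph{closed} if
there is no knot over it.
\end{definition}

\begin{example}
Let $E_1$ be exclusive or, let $v$ be a sum of many distinct atoms, and let
$u=v\oplus h(v)$. Then $\{v,h(v)\}$ is a knot over $\{u\}$. The element
$h(v)$ is the only atom of $M_1$ equal to $u\oplus v$, and $v$ is the child
of $h(v)$. This knot is the reason why $u$ satisfies
$\exists x\;u=x\oplus h(x)$.
\end{example}

We use three immediate properties of knots.
\begin{description}
\item[(K1)] If $C$ is a $(\Phi,s)$-knot over $K\subseteq K'$, then
$C\setminus K'$ is empty or a $(\Phi,s)$-knot over $K'$. So a closed set
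contains all knots over its subsets.
\item[(K2)] If $H$ is closed then $\bd(H)\subseteq H$, since an element of
$\bd(H)\setminus H$ would form a knot by itself.
\item[(K3)] $\cl(K)$ is closed. Indeed, a knot over $\cl(K)$, together with
finitely many knots over $K$ that supply its parameters, would form a knot
over $K$.
\end{description}
For fixed $\Phi$ and $s$, statements about the $(\Phi,s)$-knots over a
tuple are first-order. Also, $\bd_\Phi$ of a definable set is definable.

\medskip
\noindent{\bf The Axioms}. For an $i$-binder $\varphi(z,\bar y,\bar x)$ and
an $\LL_i$-formula $\psi(\bar x,\bar w)$, put
\[\Lambda^m_\varphi[\psi](\bar w)\;\equiv\;
\exists\bar y_1\new z_1\cdots\exists\bar y_m\new z_m\,\exists\bar x\,
\Bigl(\psi(\bar x,\bar w)\wedge
\bigwedge_{l=1}^m\varphi(z_l,\bar y_l,\bar x)\Bigr).\]
In $M_i$ this holds at $\bar u$ iff some $\varphi$-ladder of length $m$ has
all its rungs fresh for $\bar u$ and ends in a solution of
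$\psi(\cdot,\bar u)$. Taking $\psi=\top$, we can compute the maximal length
of a $\varphi$-ladder.

Given $\Phi$ and $k$, consider all the binders
$\varphi(z,\bar y,x_1,\ldots,x_k)$ obtained from members of $\Phi$ by
replacing some parameters with variables among $x_1,\ldots,x_k$. Let
$\nu(\Phi,k)$ be the sum of their maximal ladder lengths. For all
$\Phi,s,k$ we take the axioms:
\begin{description}
\item[(A1)] There is no $(\Phi,s)$-knot over $\emptyset$.
\item[(A2)] Over a set of $k$ elements there are at most $\nu(\Phi,k)$
pairwise disjoint $(\Phi,s)$-knots.
\end{description}

The last scheme provides witnesses without accidental knots. An instance is
given by $i,\Phi,s,m$ and two $\LL_i$-formulas $\psi_0(x,\bar w_0)$ and
$\psi(x,\bar w)$, where $\bar w_0$ is a subtuple of $\bar w$. Let $\bar y$
be as long as the longest parameter list in $\Phi'$. Let
$\varphi(z,\bar y,x)$ be the disjunction of all formulas obtained from
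$i$-binders in $\Phi'$ by substituting variables from $\bar y,x$ for their
parameters. This binder depends only on $i$ and $\Phi$. Put
\[\varphi^*(z,\bar y,\bar w_0)\;\equiv\;X_i(z)\wedge
\neg\Lambda_\varphi^{m+1}[\psi_0]\wedge
\Lambda_\varphi^m[\psi_0(x,\bar w_0)\wedge\varphi(z,\bar y,x)].\]
This too is a binder. For suppose that $\varphi^*(a,\bar v,\bar u_0)$ holds
in $M_i$ with $a$ fresh for $(\bar v,\bar u_0)$. Prefixing $\bar v,a$ to a
ladder that witnesses the last conjunct gives a witness for
$\Lambda_\varphi^{m+1}[\psi_0](\bar u_0)$, a contradiction. Put
$\Phi^*=(\Phi'\cup\{\varphi^*\})'$. It will be important that $\Phi^*$ does
not depend on $\psi$.
\begin{description}
\item[(A3)] Let $\bar u$ be any tuple, $\bar u_0$ its subtuple
corresponding to $\bar w_0$, and $K=\cl_{\Phi^*,s}(\bar u_0)$. Suppose that
\[\forall x\,(\psi(x,\bar u)\to P_i(x)\wedge\psi_0(x,\bar u_0)),\quad
\Lambda_\varphi^m[\psi](\bar u),\quad
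\neg\Lambda_\varphi^{m+1}[\psi_0](\bar u_0).\]
Then some $b$ satisfies $\psi(b,\bar u)$ and the following implication: if
$\bd_{\Phi'}(K\cup\{b\})\subseteq\bar u$, then every $(\Phi,s)$-knot over
$\bar u_0\cup\{b\}$ is contained in $K$.
\end{description}

\begin{proposition}\label{prop:sound}
$T\models\Ax$.
\end{proposition}

\begin{proof}
(A0) is clear. In $T$, an element bound over a set lies in $\supp_j(v)$ for
some member $v\in P_j$ of that set, and so has smaller rank than $v$.
Applying this to an element of maximal rank in a knot gives (A1).

For (A2), take pairwise disjoint $(\Phi,s)$-knots $C_1,C_2,\ldots$ over a
$k$-tuple $\bar u$. Choose $a_l\in C_l$ of maximal rank, and order the
knots so that these ranks do not decrease. For each $l$, one of the binders
$\varphi$ in the definition of $\nu$ satisfies
$\varphi(a_l,\bar v_l,\bar u)$, where $\varphi$ is an $i$-binder and
$\bar v_l\subseteq C_l\cap P_i$. Consider the indices that use the same
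$\varphi$. If $j\leq l$ are two of them, all elements of
$\supp_i(\bar v_j)$ have rank less than $\rk(a_j)\leq\rk(a_l)$. The $a_l$
are also distinct. So these indices give a $\varphi$-ladder ending in
$\bar u$. Summing over $\varphi$ gives the bound.

For (A3), take a ladder witnessing $\Lambda_\varphi^m[\psi](\bar u)$, and
let $b\in P_i$ be its end. Choose $k\geq s$ larger than the ranks of all
entries of $\bar u$, with $k\bmod2\neq i$. Then
$V_k\subseteq X_i\setminus\supp_i(\bar u)$. After applying a permutation of
$X_i$ that fixes $\supp_i(\bar u)$ pointwise, we can assume that the
support of the ladder is contained in $\supp_i(\bar u)\cup R$, for a finite
$R\subseteq V_k$. All rungs then lie in $R$. We show that this $b$ works.
Let $C$ be a $(\Phi,s)$-knot over $\bar u_0\cup\{b\}$.

\emph{Step 1: elements of $C\setminus R$ have rank less than $k$.} Let $a$
have maximal rank in $C\setminus R$. Then $a\in\supp_j(v)$ for some
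$v\in P_j$ in $\bar u_0\cup\{b\}\cup C$, and $v\notin C\setminus R$ by
maximality. If $v\in\bar u_0\cup R$, then $\rk(a)<\rk(v)\leq k$. If $v=b$,
then $a\in\supp_i(\bar u)$, and again $\rk(a)<k$.

\emph{Step 2: removing nodes.} Let $G$ consist of $C\cap R$ and all
elements reached from it by repeatedly passing to a child that lies in $C$.
At most $s-1$ such steps are possible, and $d$ steps lead into $V_{k-d}$.
So $G$ is a set of nodes. Put $C_0=C\setminus G$. The set $\ch(G)$ is
disjoint from $C_0$ by definition, and from $R$ by rank. By
\eqref{eq:erase},
\begin{equation}\label{eq:c0}
C_0\cup(C\cap R)\subseteq\bd_{\Phi'}(\bar u_0\cup\{b\}\cup C_0).
\end{equation}

\emph{Step 3: $C_0\subseteq K$.} It suffices to show that each $a\in C_0$
lies in $\bd_{\Phi^*}(\bar u_0\cup C_0)$. This is clear if $a$ is bound in
\eqref{eq:c0} without using $b$. Otherwise $a\in X_i$ and
$\varphi(a,\bar v,b)$ holds, where $\bar v$ comes from
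$(\bar u_0\cup C_0)\cap P_i$, except that unused positions are filled with
an element of $X_i\setminus(R\cup\{a\})$. By Step~1, the rungs of our
ladder are fresh for $(\bar u_0,\bar v,a)$. So the ladder witnesses the
last conjunct of $\varphi^*(a,\bar v,\bar u_0)$. The middle conjunct holds
by hypothesis. Since $a\notin\bar v\cup\bar u_0$, Lemma~\ref{lem:erase}
gives an $i$-binder in $\Phi^*$ that binds $a$ over $\bar v\cup\bar u_0$,
and hence over $\bar u_0\cup C_0$.

Now \eqref{eq:c0} gives $C\cap R\subseteq\bd_{\Phi'}(K\cup\{b\})$. If the
latter set is contained in $\bar u$, then $C\cap R=\emptyset$ by rank. In
that case $G=\emptyset$ and $C=C_0\subseteq K$. \qed
\end{proof}

\noindent{\bf Completeness}. We show that maps between countable closed
sets form a back-and-forth system. Below, $N$ and $N'$ are
$\aleph_1$-saturated models of $\Ax$.

\begin{lemma}\label{lem:finite}
If $K\subseteq N$ is finite, so is $\cl_{\Phi,s}(K)$. If $K$ is countable,
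so is $\cl(K)$.
\end{lemma}

\begin{proof}
Suppose that there are infinitely many $(\Phi,s)$-knots over a finite $K$.
By the sunflower lemma for sets of bounded size, infinitely many of them
have the same pairwise intersection $Z$ and differ from $Z$. Removing $Z$
leaves infinitely many disjoint $(\Phi,s)$-knots over $K\cup Z$, by (K1).
This contradicts (A2). The second claim follows because a knot over $K$ is
a knot over a finite subset of $K$. \qed
\end{proof}

\begin{lemma}\label{lem:step}
Let $H\subseteq N$ be countable and closed, and let $b_0\in P_i\setminus H$
satisfy $\bd_i(H\cup\{b_0\})\subseteq H$. Then there is a $b$ with the same
$\LL_i$-type over $H$ as $b_0$ such that $H\cup\{b\}$ is closed.
\end{lemma}

\begin{proof}
Let $p$ be that type. An $i$-binder with parameters in
$(H\cup\{b_0\})\cap P_i$ has finitely many solutions, all in $H$, and a
formula of $p$ lists them. The other binders do not use elements of $P_i$.
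So, for every $b$ realizing $p$ and every $\Phi$,
\begin{equation}\label{eq:same}
\bd_\Phi(K\cup\{b\})=\bd_\Phi(K\cup\{b_0\})\subseteq H
\qquad(K\subseteq H).
\end{equation}
If $K$ is finite, a single formula of $p$ ensures this equality.

For finite $W\subseteq H$, let $\gamma_{W,\Phi,s}(x)$ say that every
$(\Phi,s)$-knot over $W\cup\{x\}$ lies in the finite set
$H\cap\cl_{\Phi,s}(W\cup\{b_0\})$. By \eqref{eq:same}, for a realization of
$p$ this just says that all these knots lie in $H$. By (K1), that condition
becomes stronger as $W,\Phi,s$ grow. If $b$ realizes $p$ and all the
$\gamma_{W,\Phi,s}$, then $H\cup\{b\}$ is closed. By saturation, it is
therefore enough to realize $p$ together with one $\gamma_{W,\Phi,s}$.

Let $\varphi$ be the binder associated with $i$ and $\Phi$ in (A3). Take
the least $m$ such that $\neg\Lambda_\varphi^{m+1}[\psi_0](\bar u_0)$ holds
for some $\psi_0(x,\bar u_0)\in p$. It exists by tameness. Adding dummy
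parameters, we can assume $W\subseteq\bar u_0$. Every $\psi(x,\bar u)\in p$
satisfies $\Lambda_\varphi^m[\psi](\bar u)$, by minimality if $m>0$ and by
consistency of $p$ if $m=0$.

These choices fix $\Phi^*$ and the finite set
$K=\cl_{\Phi^*,s}(\bar u_0)\subseteq H$. Any formula of $p$ can be
strengthened to a formula $\psi(x,\bar u)\in p$, with
$\bar u\supseteq\bar u_0$, that implies $P_i(x)$, $\psi_0(x,\bar u_0)$ and
$\bd_{\Phi'}(K\cup\{x\})\subseteq\bar u$. By (A3), $\psi$ has a solution
$b$ such that all $(\Phi,s)$-knots over $\bar u_0\cup\{b\}$ lie in $K$. By
saturation, some realization of $p$ has this property. By (K1) it satisfies
$\gamma_{W,\Phi,s}$. \qed
\end{proof}

Lemma~\ref{lem:step} adds an element only when everything it binds is
already present. Since $N$ has infinite descending chains of bindings, this
is not yet enough for an induction. We will cut those chains and attach the
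following trees in their place.

\begin{lemma}\label{lem:tree}
Let $H\subseteq N$ be countable and closed. If $G$ is a set of nodes with
$\ch(G)\subseteq G$, then $H\cup G$ is closed. For each $i$ there is a
countable such $G$, disjoint from $H$, that contains a \emph{root}
$r\in X_i\setminus\ch(G)$.
\end{lemma}

\begin{proof}
By \eqref{eq:erase}, a knot over $H\cup G$ would be a knot over $H$.

For $j\in\{0,1\}$ let $Y_j^0=P_j\setminus H$, which is infinite by
saturation. Let $Y_j^{d+1}$ consist of the nodes $q_j(\bar a)$ with
$\bar a\subseteq Y_{1-j}^d$. All these sets are infinite, and they are
disjoint from $H$ by (K2). Choose $j\in\{0,1\}$ with $j\neq i$. The sets
$Y_j^d$ show that the following type is finitely satisfiable: $x\in P_j$,
and $x$ and its descendants of every generation are nodes outside $H$. Let
$r$ realize it, and let $G$ consist of $r$ and its descendants. If
$r\in\ch(G)$, there is a cycle of children. This is a knot over
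$\emptyset$, contrary to (A1). \qed
\end{proof}

A \emph{local isomorphism} is a bijection between countable closed subsets
of $N$ and $N'$ that is $\LL_i$-elementary for every $i$.

\begin{proposition}\label{prop:ext}
A local isomorphism $f:A\to A'$ extends to a local isomorphism on any
countable closed set $B$ with $A\subseteq B\subseteq N$.
\end{proposition}

\begin{proof}
We look for an extension of $f$ to $B$ such that:
\begin{description}
\item[(E1)] $f$ is $\LL_i$-elementary for every $i$;
\item[(E2)] for all finite $W\subseteq B$ and all $\Phi,s$, every
$(\Phi,s)$-knot over $f(W)$ lies in $f(\cl_{\Phi',s}(W))$.
\end{description}
Condition (E2) makes $f(B)$ closed. Since $\cl_{\Phi',s}(W)$ is a finite
subset of $B$, the conditions form a type over $A'$ in countably many
variables. By saturation it suffices to treat a finite set
$B_1\subseteq B\setminus A$. That is, we extend $f$ to $A\cup B_1$ so that
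(E1) holds, and (E2) holds whenever
$\cl_{\Phi',s}(W)\subseteq A\cup B_1$.

\emph{Preparation.} No subset of $B_1$ is a knot over $A$. Choosing the
last element first, we can thus list $B_1$ as $b_1,\ldots,b_m$ so that
\begin{equation}\label{eq:order}
b_l\notin\bd(A_l),\qquad\text{where }A_l=A\cup\{b_1,\ldots,b_l\}.
\end{equation}
Put $R_i=\bd_i(A_m)\setminus A_m$, a countable subset of $X_i$. Apply
Lemma~\ref{lem:tree} repeatedly in $N'$, once for each pair $(i,r)$ with
$r\in R_i$. This gives pairwise disjoint trees outside $A'$, with roots
$r^{(i)}\in X_i$. Let $G$ be their union. Then $\ch(G)\subseteq G$, no root
lies in $\ch(G)$, and $A'\cup G$ is closed.

\emph{Construction.} We extend $f$ to $A_l$ by induction on $l$, so that:
\begin{itemize}
\item $f(A_l)$ is disjoint from $G$, and $H_l=f(A_l)\cup G$ is closed;
\item for each $i$, the map $f_i=f\cup\{r\mapsto r^{(i)}\mid r\in R_i\}$ is
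$\LL_i$-elementary on $A_l\cup R_i$.
\end{itemize}
For $l=0$ use Lemma~\ref{lem:atom} repeatedly. It applies by (K2), because
adding elements of $X_i$ to a set does not change $\bd_i$.

For the step, let $b_l\in P_i$ and $J=A_{l-1}\cup R_i$. The set
$\bd_i(J\cup\{b_l\})=\bd_i(A_l)$ lies in $A_m\cup R_i$. By \eqref{eq:order}
it contains none of $b_l,\ldots,b_m$, so it lies in $J$. Let $b'\in N'$
realize the image under $f_i$ of the $\LL_i$-type of $b_l$ over $J$. Then
\[b'\in P_i\setminus f_i(J),\qquad
\bd_i(f_i(J)\cup\{b'\})\subseteq f_i(J).\]
If $b'$ were in $G$, its children would lie in $f_i(J)\cap G$. This is
impossible, because that set consists of roots. Hence $b'\notin H_{l-1}$.
Moreover $\bd_i(H_{l-1}\cup\{b'\})\subseteq H_{l-1}$ by \eqref{eq:erase}.
Let $f(b_l)$ be the element that Lemma~\ref{lem:step} provides for
$H_{l-1}$ and $b'$. Then $f(b_l)\notin H_{l-1}$, the set $H_l$ is closed,
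and $f_i$ remains elementary.

For $j\neq i$, both $b_l$ and $f(b_l)$ lie in $X_j$. By \eqref{eq:order},
$b_l$ is neither in $A_{l-1}\cup R_j$ nor in
$\bd_j(A_{l-1}\cup R_j)=\bd_j(A_{l-1})$. The element $f(b_l)$ is outside
the closed set $H_{l-1}$, which contains $f_j(A_{l-1}\cup R_j)$. So $f_j$
remains elementary by Lemma~\ref{lem:atom}. This completes the induction
and gives (E1).

\emph{Verification of \textup{(E2)}.} Let
$K=\cl_{\Phi',s}(W)\subseteq A_m$, and let $C$ be a $(\Phi,s)$-knot over
$f(W)$. Since $H_m$ is closed, $C\subseteq H_m$. So $C\setminus G=f(C_0)$
for some $C_0\subseteq A_m\setminus W$. By \eqref{eq:erase},
$f(C_0)\subseteq\bd_{\Phi'}(f(W\cup C_0))$. Pulling back along $f$, we see
that $C_0$ is empty or a $(\Phi',s)$-knot over $W$. Thus $C_0\subseteq K$.

It remains to show that $C\cap G$ is empty. If it is not, then by (A1) it
has an element $g\notin\ch(C\cap G)$. By \eqref{eq:erase},
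$\beta(g,f(\bar v))$ holds for some $i$-binder $\beta\in\Phi'$ and some
$\bar v\subseteq(W\cup C_0)\cap P_i$. The set $K$ is finite and
$g\notin f(K)$. So elementarity gives a $g_0\in N\setminus K$ with
$\beta(g_0,\bar v)$. Then $C_0\cup\{g_0\}$ has at most $s$ elements and is
a $(\Phi',s)$-knot over $W$. It is not contained in $K$, a contradiction.
\qed
\end{proof}

\noindent{\bf The Decision Procedure}. Given a sentence $\alpha$, enumerate
the consequences of $\Ax$ until $\alpha$ or $\neg\alpha$ appears. Note that
no ladder bounds have to be supplied. Once they exist, they are found by
querying the theories $\Th(M_i)$.

\begin{theorem}[Transfer]\label{thm:transfer}
Let $E_1,\ldots,E_n$ be tame proper theories with pairwise disjoint
signatures, and let $\DD$ be a parameter. Then
$\Th(T(E_1,\ldots,E_n;\DD))$ is decidable with oracles for
$\Th(F_{E_1}),\ldots,\Th(F_{E_n})$ and $\Th(\DD)$.
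\end{theorem}

\begin{proof}
Let $N,N'$ be $\aleph_1$-saturated models of $\Ax$. The empty map is a
local isomorphism by (A0) and (A1). By (K3), Lemma~\ref{lem:finite} and
Proposition~\ref{prop:ext}, a local isomorphism can be extended to include
any element of $N$ and, symmetrically, any element of $N'$. Local
isomorphisms preserve unnested atomic formulas, since each of these belongs
to a single $\LL_i$. Hence $N\equiv N'$. Every model has an
$\aleph_1$-saturated elementary extension, so $\Ax$ is complete. By
Proposition~\ref{prop:sound} it axiomatizes $\Th(T)$, and the procedure
terminates with the correct answer.

As for the oracles, $\Th(M_0)$ is decidable by Corollary~\ref{cor:free}.
The structure $M_{n+1}$ is the disjoint union of $\DD$ and an infinite set,
so its theory reduces to $\Th(\DD)$ \cite{fv}. \qed
\end{proof}

We now drop the standing assumption of tameness.

\begin{theorem}[Dichotomy]\label{thm:dich}
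Let $E$ be a proper theory. If $E$ is tame, $\Th(T(E))$ is Turing
equivalent to $\Th(F_E)$. If $E$ is wild, $T(E)$ interprets
$(\mathbb{N},+,\cdot)$. Hence $\Th(T(E))$ is decidable if and only if $E$
is tame and $\Th(F_E)$ is decidable. In particular, its decidability does
not depend on the choice of $\Omega$.
\end{theorem}

\begin{proof}
Combine Proposition~\ref{prop:wild} with Theorem~\ref{thm:transfer}. \qed
\end{proof}

\begin{theorem}[Modularity]\label{thm:mod}
Let $E_1,\ldots,E_n$ be proper theories with pairwise disjoint signatures.
If every $\Th(T(E_i))$ is decidable, then so is
$\Th(T(E_1\cup\cdots\cup E_n))$. More generally,
$\Th(T(E_1,\ldots,E_n;\DD))$ is then decidable for every parameter $\DD$
with a decidable theory.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dich}, each $E_i$ is tame and each $\Th(F_{E_i})$ is
decidable. Apply Theorem~\ref{thm:transfer}. \qed
\end{proof}

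\section{Monoidal Theories and User-Definable Predicates}\label{sec:appl}

\noindent{\bf Monoidal Theories}. A theory is \emph{monoidal} \cite{nutt}
if its signature consists of an associative-commutative $+$ with identity
$0$, and of unary symbols that are homomorphisms for $+$ and $0$. Further
equations are allowed. Its free algebra on one generator $1$ is a semiring
$S$, with composition of terms as product. The algebra $F_E$ consists of
the functions $u:X\to S$ that vanish almost everywhere, with pointwise
operations.

A \emph{pp-formula} $\pi$ is an existentially quantified conjunction of
equations. It holds at $\bar u$ in $F_E$ iff it holds at $\bar u(a)$ in $S$
for every atom $a$. If $S$ is a ring, its solutions form an additive group.
Call $S$ \emph{linearly decidable} if one can decide (i) whether a
pp-formula holds at a given tuple of $S$, written as terms in $1$, and (ii)
whether one unary pp-formula implies another in $S$.

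\begin{theorem}\label{thm:monoidal}
A proper monoidal theory $E$ is tame iff its semiring $S$ is a ring.
Moreover, $\Th(T(E))$ is decidable iff $S$ is a linearly decidable ring.
\end{theorem}

\begin{proof}
If $S$ is not a ring, $1$ has no additive inverse. Then $\exists y\;x=z+y$
fails when $z$ is fresh for $x$, but holds for $x=a_1+\cdots+a_m$ and
$z=a_l$. So $E$ is wild.

Let $S$ be a ring. Call a formula \emph{basic} if it has the form
$\exists\bar a\in X\,(\delta(\bar a)\wedge\pi(\bar x,\bar a))$, where
$\delta$ is a Boolean combination of equalities between the $\bar a$, and
the \emph{matrix} $\pi$ is a pp-formula. Up to equivalence, basic formulas
include the atomic ones and are closed under $\wedge$ and $\exists$. Let
$\mathcal{B}$ be the class of their Boolean combinations. The first two
steps show that every formula is equivalent in $F_E$ to one in
$\mathcal{B}$.

\emph{Step 1: $\mathcal{B}$ is closed under $\exists z\in X$.} Let
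$\chi(z,\bar x)$ be basic with matrix $\pi(z,\bar x,\bar a)$. Suppose that
$\pi(z_0,\bar u,\bar a_0)$ holds for some atoms $z_0,\bar a_0$. Then
$\pi(z,\bar u,\bar a)$ is equivalent to
$\pi(z-z_0,\bar0,\bar a-\bar a_0)$. So, for atoms $z$, the formula
$\chi(z,\bar u)$ is equivalent to a Boolean combination
$\varepsilon(z,z_0,\bar a_0)$ of equalities that does not depend on
$\bar u$. For $z\in X$, the formula $\neg\chi(z,\bar x)$ is therefore
equivalent to
\begin{multline*}
\neg\exists z_0\bar a_0\in X\;\pi(z_0,\bar x,\bar a_0)\quad\vee\\
\exists z'z_0\bar a_0\in X\,\bigl(\neg\varepsilon(z',z_0,\bar a_0)\wedge
z=z'\wedge\pi(z_0,\bar x,\bar a_0)\bigr).
\end{multline*}
Thus $z$ can be removed from all negated basic formulas. The claim follows
by passing to disjunctive normal form.

\emph{Step 2: $\mathcal{B}$ is closed under $\exists x$.} Pass to
disjunctive normal form, merge the positive conjuncts, and move their atom
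quantifiers outward. By Step~1, it remains to treat
$\exists x\,(\pi_0(x,\bar w)\wedge\bigwedge_{l\geq 1}
\neg\chi_l(x,\bar w))$.
Let $\chi_l$ have matrix $\pi_l$ and $k_l$ quantified atoms. For $l\geq0$
put $K_l=\{\kappa\in S\mid\pi_l(\kappa,\bar0)\}$, and let
$I=\{l\geq1\mid K_0\subseteq K_l\}$. We claim that the formula is
equivalent to
\[\exists x\,\pi_0\;\wedge\;
\bigwedge_{l\in I}\neg\exists x\,(\pi_0\wedge\chi_l).\]
Two solutions of $\pi_0(\cdot,\bar u)$ differ by a function with values in
$K_0$. So, for $l\in I$, the truth value of $\chi_l$ is the same at all
solutions. For $l\notin I$ choose $\kappa_l\in K_0\setminus K_l$. Given a
solution, change its value to $\kappa_l$ at $k_l+1$ atoms fresh for it and
for $\bar u$, using different atoms for different $l$. The result still
satisfies $\pi_0$. It falsifies each $\chi_l$ with $l\notin I$, because one
of those $k_l+1$ atoms is not among the witnesses, and $\pi_l$ fails at
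that coordinate. This proves the claim.

\emph{Step 3: tameness.} An atom exceptional for a Boolean combination is
exceptional for one of its constituents, and deleting rungs with their
hints from a ladder leaves a ladder. So it suffices to treat a basic
$\chi(z,\bar y,\bar x)$, with matrix $\pi$ and $k$ quantified atoms. Put
\[Z(\bar v,\bar b)=\{a\in X\mid
S\not\models\pi(0,\bar v(a),\bar b(a),\bar0)\}.\]
Setting $\bar v$ and $\bar b$ to zero outside $Z(\bar v,\bar b)$ does not
change the set defined by $\chi(\cdot,\bar v,\bar b)$. Hence
$\Exc_\chi(\bar v,\bar b)\subseteq Z(\bar v,\bar b)$. If there is an
exceptional atom, then $\chi(\cdot,\bar v,\bar b)$ holds of some atom. That
atom and its witnesses cover $Z(\bar v,\bar b)$, so
$|Z(\bar v,\bar b)|\leq k+1$. In a ladder,
$\bar v_l(a_l)=\bar0=\bar v_1(a_l)$. So $a_l\in Z(\bar v_l,\bar b)$ implies
$a_l\in Z(\bar v_1,\bar b)$, and the length is at most $k+1$.

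\emph{Step 4: decidability.} Tests of type (i) compute $\varepsilon$ and
evaluate basic sentences, by running through the equality patterns of the
atoms. Tests of type (ii) compute $I$. So $\Th(F_E)$ is decidable if $S$ is
linearly decidable. Conversely, the two tests are expressed in $F_E$ by
$\exists a\in X\,\pi(\bar t(a))$ and $\forall x\,(\pi\to\pi')$. Now apply
Theorem~\ref{thm:dich}. \qed
\end{proof}

\begin{example}\label{ex:rings}
Exclusive or and Abelian groups have the rings $\mathbb{Z}/2$ and
$\mathbb{Z}$. Adding finitely many commuting homomorphisms gives polynomial
rings over these. Over all these rings one can solve linear systems and
compute generators for the solutions of homogeneous systems \cite{al}, so
they are linearly decidable. Also, $\Th(T(E))$ is decidable for every
finite shallow $E$, that is, when variables occur only at depth at most one
in the axioms \cite{chj}. By Theorem~\ref{thm:mod}, any disjoint
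combination of proper theories of these kinds with free constructors has a
decidable first-order theory. This remains true with Presburger arithmetic
as the parameter.
\end{example}

\noindent{\bf User-Definable Predicates}. We return to the setting of
\cite{gm}, with one data sort. Let $\mathcal{R}=(\Sigma,B,R)$ be a rewrite
theory that is convergent modulo $B$. A \emph{variant} of a term $t$ is a
pair $(u,\theta)$, where $\theta$ is a normalized substitution and $u$ is
the normal form of $t\theta$. FVP means that the variants of each term are
instances, modulo $B$, of finitely many of them. $\mathcal{R}$ is
\emph{sufficiently complete} for $\Sigma_c\subseteq\Sigma$ if ground normal
forms, and all terms $B$-equal to them, are $\Sigma_c$-terms. A
\emph{user-defined predicate} is given by finitely many equations
$p(\bar u_k)=\mathit{tt}$, and holds exactly of the instances of the
tuples $\bar u_k$.

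\begin{corollary}\label{cor:fvp}
Let $E_1,\ldots,E_n$ be proper theories with disjoint signatures such that
every $\Th(T(E_i))$ is decidable. Let $\mathcal{R}$ be FVP and sufficiently
complete for $\Sigma_c=\Omega\cup\Sigma_1\cup\cdots\cup\Sigma_n$. Assume
that $\mathcal{R}$ protects the constructors, that is, the
$\Sigma_c$-reduct of its initial algebra is $T(E_1,\ldots,E_n)$. Then this
initial algebra, expanded by finitely many user-defined predicates, has a
decidable first-order theory.
\end{corollary}

\begin{proof}
For $f\in\Sigma\setminus\Sigma_c$, take a finite complete set of variants
of $f(\bar x)$. Keep those $(u,\theta)$ for which $u$ and $\bar x\theta$
are $\Sigma_c$-terms. We claim that $f(\bar x)=z$ is equivalent to the
disjunction of the formulas
$\exists\bar y\,(\bar x=\bar x\theta\wedge z=u)$, where $\bar y$ lists the
variables of the variant, renamed apart. Each disjunct implies
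$f(\bar x)=z$, since $f(\bar x\theta)=u$ is a valid equation. Conversely,
ground arguments in normal form and the normal form of their value form a
variant. It is a $B$-instance of a variant in the complete set, and that
variant was kept, by sufficient completeness. Similarly, $p(\bar x)$ is
equivalent to $\bigvee_k\exists\bar y\;\bar x=\bar u_k$. So every sentence
translates into a $\Sigma_c$-sentence, and Theorem~\ref{thm:mod} applies.
\qed
\end{proof}

\section{Related Work and Conclusions}\label{sec:related}

The reduction to constructors in Corollary~\ref{cor:fvp} is the one
underlying variant satisfiability \cite{varsat,gm}. There the remaining
quantifier-free problem is solved by OS-compactness, which goes back to
Comon \cite{comon}. Corollary~\ref{cor:fvp} allows arbitrary quantifiers
and assumes neither OS-compactness nor negative patterns. It does not
subsume \cite{gm}, which is order-sorted and treats quantifier-free
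formulas over wild data types such as sets.

Decidability of the full first-order theory was known for term algebras
\cite{malcev}, modulo shallow axioms \cite{chj}, and modulo ground
equations \cite{comon}; the last case is revisited in \cite{jkk}. It was
also known for free terms over a decidable base structure \cite{kr}, and
for extensions of certain first-order theories by trees \cite{dd}. On the
negative side, Treinen \cite{treinen} and Marcinkowski \cite{marcinkowski}
prove undecidability modulo associativity and commutativity, with bounds on
quantifier alternation that Proposition~\ref{prop:wild} does not give. We
know of no earlier criterion that is both necessary and sufficient for
arbitrary proper theories, and of no earlier modularity theorem for their
full first-order theories.

The closest combination results are those of Baader and Schulz, for
unification \cite{bs96}, disunification \cite{bs95} and positive theories
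\cite{bs98}; see also Kepser \cite{kepser}. Interpolative fusions
\cite{ktw} combine full first-order theories, but describe generic models
of the union, whereas we need its initial model.

Several tools are borrowed. Supports and the quantifier $\new$ come from
\cite{gp}. The back-and-forth between closed sets follows the pattern of
Hrushovski's fusion construction \cite{hrushovski}, with knots in place of
a predimension. Ladder length is used in the way local ranks are used in
stability theory \cite{shelah}. The proof of Theorem~\ref{thm:monoidal}
adapts pp-elimination for modules \cite{baur}, and its reduction to
quantifiers over a predicate is in the spirit of \cite{cz}.

In summary, for proper one-sorted theories, free constructors preserve the
decidability of $\Th(F_E)$ exactly when $E$ is tame, and the decidable
cases can be combined freely over disjoint signatures. The procedure is a
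proof search, and we claim no complexity bound for it. Nor do we give an
algorithm that tests tameness from the axioms. Natural next steps are a
practical quantifier elimination procedure for exclusive or and Abelian
groups with free constructors, and extensions to several recursive sorts
and to theories with shared symbols, such as Diffie--Hellman
exponentiation.

\end{document}
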